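# Inference for partial correlations through sparse and ill-conditioned covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** High-dimensional procedures often start from a thresholded covariance matrix, although the importance of a variable is determined by its inverse. We study the estimation of a partial correlation from $n\le p$ observations when each of $p$ variables is correlated with at most $k$ others and the eigenvalues of the covariance matrix lie in $[1/\kappa,1]$. For Gaussian data with $k\ge3$, $\kappa$ above an absolute constant and $(k\kappa)^6\le p\le n^A$ for a fixed $A$, we show that the minimax rate is $\min\{1,\,n^{-1/2}+(k\kappa)^2\log p/n\}$. If the zero pattern is known, a new polynomial-time estimator has rate $n^{-1/2}$ as soon as $n\ge Ck\kappa\log p$. For some known patterns this rate is unattainable when $n=o(k\kappa)$ and $k\kappa\le p$. In these ranges, and up to logarithms, parametric accuracy therefore requires $(k\kappa)^4$ observations without the pattern and $k\kappa$ with it. For a known pattern we also obtain a test of variable importance for sufficient dimension reduction that does not require sparse directions.

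**MSC2020 subject classifications:** Primary 62H12, 62C20; secondary 62H15, 62H20.

**Keywords and phrases:** Sparse covariance matrix, partial correlation, condition number, minimax rate, principal projections, sufficient dimension reduction.

## 1. Introduction

Most regression procedures have to undo, at some stage, the correlation between the predictors. When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix cannot be inverted and a structural assumption is needed. Two assumptions are in common use: sparsity of the covariance matrix $\Sigma$, and sparsity of its inverse $\Theta$.

The difficulty is prominent in Sufficient Dimension Reduction (SDR), where one looks for a matrix $B$ with few columns such that

$$Y\perp X\mid B^\top X; \tag{1.1}$$

see Li (1991) and Li et al. (2011). For $p>n$, Pircalabelu and Artemiou (2022) proposed to estimate $\Sigma$ by thresholding and to invert the estimate on the span of its eigenvectors with non-zero eigenvalues. They then test the importance of each variable with a desparsified estimator. Their proposal combines a sparse $\Sigma$, eigenvalues that may be small or zero, and inference on a quantity defined through the inverse. It raises the question of how much sparsity of $\Sigma$ can deliver for such inference.

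For a sparse inverse the answer is well understood. With $k$ non-zero entries per row of $\Theta$ and bounded eigenvalues, Ren et al. (2015) obtained the minimax rate $n^{-1/2}+k\log p/n$ for one entry. Cai and Guo (2017) and Bradic et al. (2022) found rates of the same form for a regression coefficient. Misra et al. (2020) showed that the graph of a sparse $\Theta$ can be learned with a sample size that does not depend on the condition number. Lin et al. (2026) treat partial correlations without sparsity, under conditions ensuring that the relevant projections can be learned.

For a sparse $\Sigma$, the standard theory concerns additive error. Thresholding has spectral error $k\sqrt{\log p/n}$ (Bickel and Levina, 2008), and this is optimal (Cai and Zhou, 2012). If the zero pattern is known, one can delete the corresponding entries of the sample covariance matrix. The bounds of Chen et al. (2012) then justify inversion once $n$ is of order $k\kappa^2$, up to logarithms, where $\kappa$ is the condition number. Likelihood methods for a known pattern have been developed for $n>p$ by Anderson (1973), Chaudhuri et al. (2007) and Zwiernik et al. (2017).

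In this paper we show that the governing quantity is the product $k\kappa$. For Gaussian data with $p\ge n$, $k\ge3$ and $\kappa$ above an absolute constant, our results are the following.

1. If the pattern is unknown and $(k\kappa)^6\le p\le n^A$, the minimax rate for a partial correlation is
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{(k\kappa)^2\log p}{n}\Big\}.$$
2. If the pattern is known, the rate $n^{-1/2}$ is attained once $n\ge Ck\kappa\log p$. When $k\kappa\log p=o(n)$, our estimator matches the Cramér–Rao bound for normalised entries of $\Theta$ to first order. For some patterns the rate $n^{-1/2}$ is impossible when $n=o(k\kappa)$ and $k\kappa\le p$.
3. Without any eigenvalue condition, no test of conditional independence has non-trivial worst-case power when $p\ge2n+2$. This holds even for a known pattern with $k=3$.

For example, take $k=3$, $\kappa=\sqrt n$ and $p=n^4$. No estimator is uniformly consistent, yet knowledge of the pattern restores the parametric rate.

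Section 2 introduces the setting and analyses thresholding. Section 3 proves the variance inequality behind the new estimator, and Section 4 gives the algorithm. Its properties are established in Section 5 and applied to SDR in Section 6. Section 7 contains the lower bounds, and Section 8 discusses what remains open.

## 2. Covariance thresholding and partial correlations

We observe $n$ independent copies of $X\in\mathbb R^p$, with $\mathrm E(X)=0$ and $\mathrm{var}(X)=\Sigma$. In Sections 2–6 we take $p\ge n$ and $k\geq1$. The target is the partial correlation of the first two variables given the others,

$$\varrho=-\Theta_{12}/\sqrt{\Theta_{11}\Theta_{22}}.$$

For Gaussian data, $\varrho=0$ is equivalent to conditional independence. If the second variable is read as a response, it says that the first predictor does not enter the sufficient direction.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order.

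**Regularity conditions:** For a constant $\sigma\ge1$,

(a) there is a graph $G$ on $\{1,\dots,p\}$, of maximal degree at most $k$, such that $\Sigma_{ab}=0$ whenever $a\ne b$ are not adjacent;

(b) $\kappa^{-1}I\preceq\Sigma\preceq I$;

(c) $\mathrm{var}(X^\top AX)\le\sigma^2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2$ for every symmetric $A$;

(d) $\mathrm E\exp\{X_a^2/(2\sigma^2)\}\le2$ for every $a$.

We call $G$ the pattern. The upper bound in (b) fixes the scale. Under it, Gaussian vectors satisfy (c) and (d) with $\sigma^2=2$. The letters $c,C$ denote positive constants that depend at most on $\sigma$.

A vector $u$ is called *normalised* if $u^\top\Theta u=1$. Given any $\hat\Theta$, let $\hat\varrho$ be the plug-in estimator clipped to $[-1,1]$, with $\hat\varrho=0$ when it is undefined. Then

$$|\hat\varrho-\varrho|\le4\max_{a,b\le2}\frac{|\hat\Theta_{ab}-\Theta_{ab}|}{\sqrt{\Theta_{aa}\Theta_{bb}}}. \tag{2.1}$$

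Indeed, if the maximum is $x\le1/2$, the error is at most $2x/(1-x)$, and otherwise the bound is trivial.

For a positive definite pilot matrix $\Gamma$, put $R=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ and $F=I-R$. If $\|F\|\le1/4$, then

$$\Theta=\Gamma^{-1/2}\Big(\sum_{s\ge0}F^s\Big)\Gamma^{-1/2},\qquad \|\Gamma^{-1/2}u\|^2\le5/4\ \text{ for normalised }u. \tag{2.2}$$

When $G$ is unknown, let $\Gamma$ be the sample covariance matrix of one half of the data, with all entries of modulus at most $M\sqrt{\log p/n}$ set to zero. Let $S$ be the sample covariance matrix of the other half. We use

$$\hat\Theta=2\Gamma^{-1}-\Gamma^{-1}S\Gamma^{-1}, \tag{2.3}$$

which is a split-sample form of the correction of Janková and van de Geer (2015).

**Proposition 1.** *Under (a)–(d), for a suitable constant $M$ depending only on $\sigma$, the estimator based on (2.3) satisfies*
$$\mathrm E|\hat\varrho-\varrho|\le C\min\{1,\ n^{-1/2}+(k\kappa)^2\log p/n\}.$$

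*Proof.* Condition on $\Gamma$ and suppose $\|F\|\le1/4$. The mean of $\hat\Theta$ is $\Gamma^{-1/2}(I+F)\Gamma^{-1/2}$. For normalised $u,v$, the bias of $u^\top\hat\Theta v$ is therefore at most $C\|F\|^2$ by (2.2). Its variance is at most $C/n$ by (c). Hence (2.1) gives

$$\mathrm E\{|\hat\varrho-\varrho|\mid\Gamma\}\le C(n^{-1/2}+\|F\|^2). \tag{2.4}$$

Put $\lambda=\sqrt{\log p/n}$. We may assume $3Mk\kappa\lambda\le1/5$, since otherwise the claim is trivial. By (d) and Bernstein's inequality, with probability at least $1-p^{-2}$ all sample covariances in the first half have error at most $M\lambda/2$. On this event $\Gamma$ keeps the zeros of $\Sigma$, and its other entries have error at most $3M\lambda/2$. Thus $\|\Gamma-\Sigma\|\le3Mk\lambda$, and so $\|F\|\le\min(1/4,4Mk\kappa\lambda)$. The result follows from (2.4). □

## 3. Using weighted projections for a known pattern

Let $\mathcal L$ be the space of symmetric matrices with pattern $G$. For positive definite $\Gamma$, let $\Pi_\Gamma$ be the orthogonal projection, in the Frobenius inner product, onto $\Gamma^{-1/2}\mathcal L\,\Gamma^{-1/2}$. Define

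$$W_\Gamma(x)=\Pi_\Gamma\big(\Gamma^{-1/2}xx^\top\Gamma^{-1/2}\big).$$

Averaging $W_\Gamma$ over a sample is the generalised least squares step of Anderson (1973), written in standardised coordinates. The next result shows that its matrix variance is free of $p$ and linear in the condition number $\mathrm{cond}(\Gamma)$.

**Theorem 1.** *Assume (a) and (c), with $\Sigma$ possibly singular, and let $W=W_\Gamma(X)$. Then $\mathrm E(W)=R$ and, for all $x,y\in\mathbb R^p$,*

$$\mathrm{var}(x^\top Wy)\le\sigma^2\|R\|^2\,\|\Pi_\Gamma(xy^\top)\|_F^2, \tag{3.1}$$

$$\mathrm E(W-R)^2\preceq\sigma^2\|R\|^2(k+1)\,\mathrm{cond}(\Gamma)\,I. \tag{3.2}$$

*Proof.* Since $\Sigma\in\mathcal L$, we have $\mathrm E(W)=\Pi_\Gamma R=R$. As $\Pi_\Gamma$ is self-adjoint,
$$x^\top Wy=X^\top\Gamma^{-1/2}\,\Pi_\Gamma(xy^\top)\,\Gamma^{-1/2}X.$$
Now (3.1) follows from (c) and $\|\Sigma^{1/2}\Gamma^{-1/2}\|^2=\|R\|$.

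Fix a unit vector $y$ and put $w=\Gamma^{-1/2}y$. We have $\mathrm E\|(W-R)y\|^2=\sum_a\mathrm{var}(e_a^\top Wy)$, so it suffices to bound

$$\sum_a\|\Pi_\Gamma(e_ay^\top)\|_F^2=\sum_a\ \sup_{0\neq A\in\mathcal L}\frac{(e_a^\top\Gamma^{-1/2}Aw)^2}{\|\Gamma^{-1/2}A\Gamma^{-1/2}\|_F^2}. \tag{3.3}$$

The $b$-th column $z_b$ of $\Gamma^{-1/2}A$ lies in a subspace of dimension at most $k+1$ that does not depend on $A$. Let $P_b$ be the projection onto this subspace. By the Cauchy–Schwarz inequality,

$$(e_a^\top\Gamma^{-1/2}Aw)^2=\Big(\sum_bw_b\,(P_be_a)^\top z_b\Big)^2\le\Big(\sum_bw_b^2\|P_be_a\|^2\Big)\|\Gamma^{-1/2}A\|_F^2.$$

Also $\|\Gamma^{-1/2}A\|_F^2\le\|\Gamma\|\,\|\Gamma^{-1/2}A\Gamma^{-1/2}\|_F^2$. Hence (3.3) is at most
$$\|\Gamma\|\sum_bw_b^2\,\mathrm{tr}(P_b)\le(k+1)\|\Gamma\|\,\|\Gamma^{-1}\|.\qquad\square$$

Theorem 1 is most useful when $\Gamma$ is already comparable to $\Sigma$. We reach such a matrix gradually. The identity is comparable to $\Sigma+I$, and a matrix comparable to $\Sigma+\mu I$ is a good enough weight for estimating $\Sigma+(\mu/2)I$.

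## 4. An algorithm for inverting a sparse covariance matrix

The algorithm takes $G,k,\kappa$ and $\sigma$ as inputs. Its first part uses $n_*\le n$ observations and a resolution $\mu\in(0,1]$.

- ▷ Set $s_*=\lceil\log_2(1/\mu)\rceil$, $\mu_s=\max(2^{-s},\mu)$ and $\Gamma_0=I$. Carry out the next three steps for $s=0,\dots,s_*$.
- ▷ Take $n_s=\lfloor2^{s-s_*-1}n_*\rfloor$ unused observations. Put $\nu_s=28\sigma^2(k+1)/\mu_s$ and $\tau_s=(\nu_sn_s/\log p)^{1/2}$.
- ▷ Compute $W_{\Gamma_s}$ for each of them and clip its eigenvalues to $[-\tau_s,\tau_s]$. Call the average of the clipped matrices $\hat R_s$.
- ▷ Set $\hat\Sigma_s=\Gamma_s^{1/2}\hat R_s\Gamma_s^{1/2}$ and $\Gamma_{s+1}=\hat\Sigma_s+\mu_{s+1}I$.

The output is $\hat\Sigma=\hat\Sigma_{s_*}$. The second part estimates the inverse. Put
$$\zeta=k\kappa\log p/n,\qquad\alpha=\zeta^{1/4},\qquad r=\lceil\log_2n\rceil.$$

- ▷ Run the first part with $n_*=\lfloor\alpha n/2\rfloor$ and $\mu=1/\kappa$, and set $\Gamma=\hat\Sigma$.
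- ▷ Split the other observations into $r$ folds. For $i\ge2$, fold $i$ has size $m_i=\lfloor\alpha n(2^{-i}+1/r)/4\rfloor$. Fold 1 takes the rest, so $m_1\ge(1-\alpha)n$.
- ▷ Let $F_i$ be $I$ minus the average of $W_\Gamma$ over fold $i$, and return

$$\hat\Theta=\Gamma^{-1/2}\Big(I+\sum_{s=1}^rF_1F_2\cdots F_s\Big)\Gamma^{-1/2}. \tag{4.1}$$

If a weight matrix fails to be positive definite, it is replaced by $I$. Each projection is a linear system with at most $(k+1)p$ unknowns, so the number of operations is polynomial in $n$ and $p$.

Three devices here come from elsewhere. Halving a ridge parameter is used in spectral sparsification (Kapralov et al., 2017) and is related to the recursive preconditioning of Kamath et al. (2019). Spectral truncation follows Minsker (2018). Products of independent estimates in a Neumann series appear in Agarwal et al. (2017); see also Kong and Valiant (2018). Theorem 1 is what allows us to use them with $n\ll p$.

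## 5. Theoretical results

**Proposition 2.** *Assume (a), (c) and $0\preceq\Sigma\preceq I$, with $G$ known. There is a constant $C_1$ such that, if $\delta_*=C_1\{k\log p/(n_*\mu)\}^{1/2}\le1/4$, then with probability at least $1-p^{-2}$,*
$$-\delta_*(\Sigma+\mu I)\preceq\hat\Sigma-\Sigma\preceq\delta_*(\Sigma+\mu I).$$

*Proof.* We show by induction that

$$\tfrac12(\Sigma+\mu_sI)\preceq\Gamma_s\preceq\tfrac32(\Sigma+\mu_sI). \tag{5.1}$$

This is true for $s=0$. Condition on the earlier stages and assume (5.1). For the weight $\Gamma_s$ we have $\|R\|\le2$ and $\mathrm{cond}(\Gamma_s)\le6/\mu_s$. Theorem 1 then gives $\mathrm E(W^2)\preceq\nu_sI$.

Clipping changes a number $x$ by at most $x^2/\tau_s$. Therefore $\|\mathrm E(\hat R_s)-R\|\le\nu_s/\tau_s$. The centred clipped matrices have norm at most $2\tau_s$ and second moment at most $\nu_sI$. The matrix Bernstein inequality (Tropp, 2012) yields

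$$P\big(\|\hat R_s-\mathrm E\hat R_s\|\ge x\big)\le2p\exp\Big(-\frac{n_sx^2}{2\nu_s+4\tau_sx/3}\Big).$$

Thus $\|\hat R_s-R\|\le C(\nu_s\log p/n_s)^{1/2}$ with probability at least $1-p^{-3}$. Since $n_s\mu_s\ge n_*\mu/8$, this bound is at most $2\delta_*/3$ for large $C_1$. Consequently

$$\pm(\hat\Sigma_s-\Sigma)\preceq\delta_*(\Sigma+\mu_sI)\preceq\tfrac12(\Sigma+\mu_{s+1}I).$$

This gives (5.1) for $s+1$, and it gives the claim when $s=s_*$. There are at most $n_*\le p$ stages, so a union bound completes the proof. □

Proposition 2 covers singular matrices, and so it provides an estimator of the principal projection for any rank.

**Corollary 1.** *In the setting of Proposition 2, take $n_*=n$ and $\mu=1/\kappa$, and suppose the non-zero eigenvalues of $\Sigma$ are at least $\mu$. Let $P$ project onto the range of $\Sigma$, and let $\hat P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $\mu/3$. With probability at least $1-p^{-2}$,*
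$$\|\hat P-P\|\le C\sqrt{k\kappa\log p/n}.$$

*Proof.* By Proposition 2, $\mu(\hat\Sigma+\mu I)^{-1}$ is within $2\delta_*$ of $\mu(\Sigma+\mu I)^{-1}$. The latter has eigenvalue 1 on the kernel of $\Sigma$ and eigenvalues at most $1/2$ on its range. The matrices $\hat P$ and $P$ are the respective spectral projections for eigenvalues below $3/4$. The $\sin\theta$ theorem of Davis and Kahan (1970) bounds their distance by $C\delta_*$. □

For normalised $u,v$, define

$$V(u,v)=\sup_{0\ne A\in\mathcal L}\frac{|u^\top\Theta A\Theta v|}{\|\Theta^{1/2}A\Theta^{1/2}\|_F}\le1.$$

In the Gaussian model, the Fisher information in direction $A$ is $\frac12\|\Theta^{1/2}A\Theta^{1/2}\|_F^2$, and the derivative of $u^\top\Theta v$ is $-u^\top\Theta A\Theta v$. The Cramér–Rao bound is therefore $2V(u,v)^2/n$.

**Theorem 2.** *Assume (a)–(c), with $G$ known and $\zeta=k\kappa\log p/n\le c$. Let $\mathrm E_*$ denote expectation given the $n_*$ pilot observations. With probability at least $1-p^{-2}$, the estimator (4.1) satisfies, for all normalised $u,v$,*

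$$\sqrt n\,\big[\mathrm E_*\{u^\top(\hat\Theta-\Theta)v\}^2\big]^{1/2}\le\sigma V(u,v)+C\zeta^{1/4},\qquad\mathrm E_*\|\Sigma^{1/2}\hat\Theta v\|^2\le C.$$

*In particular, $\mathrm E|\hat\varrho-\varrho|\le Cn^{-1/2}$.*

*Proof.* Work on the event of Proposition 2. Since $\Sigma+I/\kappa\preceq2\Sigma$, we have $\|F\|\le C\zeta^{3/8}$ and $\mathrm{cond}(\Gamma)\le2\kappa$. Every fold has $m_i\ge c\alpha n/\log p$, and $\mathrm E_*(F_i)=F$. By (3.2), there is a number $\delta=C\zeta^{3/8}\le1/4$ such that

$$\|F\|\le\delta,\qquad\mathrm E_*\|F_iz\|^2\le\delta^2\|z\|^2\quad\text{for all }i\text{ and }z. \tag{5.2}$$

The folds are independent, so $\mathrm E_*\|F_1\cdots F_sz\|^2\le\delta^{2s}\|z\|^2$. Together with (2.2), this proves the second assertion.

Put $x=\Gamma^{-1/2}u$ and $y=\Gamma^{-1/2}v$. Telescoping each product gives

$$u^\top(\hat\Theta-\Theta)v=\sum_{1\le i\le s\le r}x^\top F^{i-1}(F_i-F)F_{i+1}\cdots F_s\,y-\sum_{s>r}x^\top F^sy.$$

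The last sum has modulus at most $C\delta/n^2$. For the term indexed by $(i,s)$, condition on the later folds, apply (3.1), and then apply (5.2). Its root mean square is at most $C\delta^{s-1}/\sqrt{m_i}$. Since $m_i\ge c\alpha n2^{-i}$, all terms other than $(1,1)$ contribute at most
$$C\delta/\sqrt{\alpha n}\le C\zeta^{1/4}/\sqrt n.$$

By (3.1), the term $(1,1)$ has root mean square at most $\sigma(1+\delta)\|\Pi_\Gamma(xy^\top)\|_F/\sqrt{m_1}$. The matrix $J=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$ has the same eigenvalues as $R$, so $\|J-I\|\le\delta$. Writing $\bar A=\Theta^{1/2}A\Theta^{1/2}$, we obtain

$$\|\Pi_\Gamma(xy^\top)\|_F=\sup_{0\ne A\in\mathcal L}\frac{|u^\top\Theta^{1/2}J\bar AJ\,\Theta^{1/2}v|}{\|J^{1/2}\bar AJ^{1/2}\|_F}\le\frac{V(u,v)+3\delta}{1-\delta}.$$

As $m_1\ge(1-\zeta^{1/4})n$, the first assertion follows. The bound for $\hat\varrho$ follows from (2.1), with the exceptional event contributing at most $2p^{-2}$. □

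The pattern need not be supplied if (d) holds and all non-zero covariances have modulus at least $2M\sqrt{\log p/n}$. In that case the proof of Proposition 1 shows that thresholding half of the data recovers it with probability at least $1-p^{-2}$. Theorem 2 then applies to the other half.

## 6. An inferential procedure for variable importance

Return to model (1.1), with $X$ the vector of predictors. Let $\tilde Y\in\{-1,1\}$ indicate whether $Y$ exceeds a fixed cut-off, and put
$$\gamma=\mathrm E(X\tilde Y),\qquad\beta=\Theta\gamma.$$
The vector $\beta$ is proportional to the normal vector of the principal least squares support vector machine (Artemiou et al., 2021). It lies in the column space of $B$ when $\mathrm E(X\mid B^\top X)$ is linear in $B^\top X$ (Li, 1991). Rejecting $\beta_j=0$ then shows that variable $j$ is needed in the reduction.

Compute $\hat u=\hat\Theta e_j$ from $n$ observations of $X$, using (4.1). On $n'$ further observations of $(X,Y)$, let $\hat\beta_j$ and $\hat s_j^2$ be the sample mean and variance of $\tilde Y\hat u^\top X$.

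**Proposition 3.** *Assume the conditions of Theorem 2, and suppose that $\gamma^\top\Theta\gamma$ is bounded away from 1. If $n'\to\infty$ and $n'/n\to0$, then*
$$\sqrt{n'}\,(\hat\beta_j-\beta_j)/\hat s_j\to N(0,1)\ \text{ in distribution},\qquad\hat s_j=O_P(\Theta_{jj}^{1/2}).$$

*Proof.* Put $\omega^2=\hat u^\top\Sigma\hat u$. Given $\hat u$, the summands have mean $\hat u^\top\gamma$ and variance between $(1-\gamma^\top\Theta\gamma)\omega^2$ and $\omega^2$. By (c), their fourth moment is at most $(1+\sigma^2)\omega^4$. Lyapunov's theorem and consistency of the sample variance give the stated limit with $\hat u^\top\gamma$ in place of $\beta_j$.

Theorem 2 gives $\hat u^\top\gamma-\beta_j=O_P(\sqrt{\Theta_{jj}/n})$ and $\omega=O_P(\Theta_{jj}^{1/2})$. By the Cauchy–Schwarz inequality and Theorem 2,
$$\omega\ge\hat\Theta_{jj}/\Theta_{jj}^{1/2}=\Theta_{jj}^{1/2}\{1+o_P(1)\}.$$
Changing the centre to $\beta_j$ thus alters the statistic by $O_P(\sqrt{n'/n})$. □

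For Gaussian predictors the condition on $\gamma$ is automatic, because $\mathrm E|u^\top X|=(2u^\top\Sigma u/\pi)^{1/2}$ implies $\gamma^\top\Theta\gamma\le2/\pi$. No sparsity of $B$ or $\Theta$ is used, and $n'/n$ may tend to zero arbitrarily slowly.

## 7. Lower bounds

In this section the data are Gaussian and all constants are absolute. We call a separation $\varrho_*$ *undetectable* in a class if the class contains a matrix with $\varrho=0$, and supports a prior on matrices with $|\varrho|\ge\varrho_*$, such that the two laws of the sample are within $1/4$ in total variation. The two worst-case error probabilities of any test then sum to at least $3/4$. Likewise, any estimator has error at least $\varrho_*/2$ with probability at least $3/8$ somewhere in the class.

We use a standard Gaussian identity. Let $U,U'$ be independent centred Gaussian vectors with covariances $\Sigma_U,\Sigma_{U'}$. Let $\Lambda_K$ be the likelihood ratio of a non-singular Gaussian law with the same marginals and cross-covariance $-K$. Then

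$$\mathrm E(\Lambda_K\Lambda_{K'})=\det\big(I-\Sigma_{U'}^{-1}K^\top\Sigma_U^{-1}K'\big)^{-1}. \tag{7.1}$$

To verify this, standardise both vectors, so that the two alternative covariances are $I+A$ and $I+A'$ with $\|A\|,\|A'\|<1$. Gaussian integration gives $\det(I-AA')^{-1/2}$. The matrix $I-AA'$ is block diagonal, and both blocks have the determinant appearing in (7.1).

### 7.1. Exchanging degree for condition number

The next construction spreads one variable over the leaves of a tree. Each leaf can have its own neighbours, so the tree acts as a single variable of large degree.

Take a rooted tree with levels $\mathcal V_0=\{o\},\mathcal V_1,\dots,\mathcal V_t$. All vertices in a given level below $t$ have the same number of children, which is at least two. Let $L=|\mathcal V_t|$ and $1\le\ell\le L$, and order the leaves from left to right. Define a symmetric matrix $Q$ by

$$x^\top Qx=x_o^2+\sum_{i=1}^tc_i\sum_{a\in\mathcal V_i}(x_a-x_{\mathrm{parent}(a)})^2,\qquad c_i=\frac{\ell}{(t-i+1)^2|\mathcal V_i|}.$$

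With $\Delta=\mathrm{diag}(Q)$, we call $\Delta^{-1/2}Q\Delta^{-1/2}$ the *tree covariance*. Its pattern is the tree.

**Lemma 1.** *The tree covariance has eigenvalues in $[1/\{5(\ell+t^3)\},2]$. Its inverse $\Omega$ has positive entries and, for leaves $a,b$,*

$$\Omega_{oa}=\sqrt{\Omega_{oo}\,\ell/L},\qquad\ell/L\le\Omega_{ab}\le13,\qquad\sum_{b\in\mathcal V_t}\Omega_{ab}\le\ell+t^3.$$

*If $N$ consists of one leaf from each of several disjoint groups of $g$ consecutive leaves, then $\sum_{b\in N}\Omega_{ab}\le24+(\ell+t^3)/g$.*

*Proof.* A Gaussian vector with precision matrix $Q$ has independent increments along the tree. Hence
$$(Q^{-1})_{ab}=1+\sum_{i=1}^{i(a,b)}1/c_i,$$
where $i(a,b)$ is the level of the last common ancestor of $a$ and $b$.

We have $Q\preceq2\Delta$ and $\mathrm{tr}(\Delta)\le1+\pi^2\ell/3\le5\ell$. A subtree rooted in level $i$ carries at most a fraction $1/|\mathcal V_i|$ of this trace. The row sums of $Q^{-1}\Delta$ are therefore at most
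$$5\ell\Big(1+\sum_i\frac1{c_i|\mathcal V_i|}\Big)\le5(\ell+t^3).$$
Since $Q^{-1}\Delta$ is similar to $\Omega$, the eigenvalue bounds follow.

For a leaf $a$ we have $\Delta_{aa}=\ell/L$. This gives the formula for $\Omega_{oa}$ and, for two leaves,

$$\Omega_{ab}=\frac\ell L+\sum_{i=1}^{i(a,b)}(t-i+1)^2\frac{|\mathcal V_i|}L.$$

Here $|\mathcal V_i|/L\le2^{i-t}$ and $\sum_{s\ge0}(s+1)^22^{-s}=12$. Exactly $L/|\mathcal V_i|$ leaves $b$ satisfy $i(a,b)\ge i$, and at most $2+L/(g|\mathcal V_i|)$ of them belong to $N$. Summing these counts, and using $|N|\le L/g$, proves the remaining claims. □

From now on $k\ge3$, and $\ell$ is the largest power of two not exceeding $\kappa/C_0$. We take $\kappa_0$ large enough that $\kappa\ge\kappa_0$ implies $\ell\ge2$. All our trees will have $t\le9+8\log\ell$, so that $t^3\le C\ell$. We can thus fix $C_0$ so that $30(\ell+t^3)\le\kappa$.

Suppose $\Sigma_0$ is block diagonal, with tree covariances and identity matrices as blocks. If

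$$\tfrac12\Sigma_0\preceq\Sigma\preceq\tfrac32\Sigma_0, \tag{7.2}$$

then $\Sigma/3$ satisfies (b). This common rescaling changes neither $\varrho$ nor total variation, and we leave it implicit.

A *small tree* is the binary tree with $L=\ell$. On its leaves, the entries of $\Omega$ lie in $[1,13]$. Each leaf has room for $k-1$ further edges, which we call ports. There are $2d$ ports in total, where
$$d=(k-1)\ell/2\asymp k\kappa.$$

### 7.2. Unknown pattern

**Theorem 3.** *Let $k\ge3$, $\kappa\ge\kappa_0$ and $p\ge(k\kappa)^6$. For every $n$, the separation*
$$c\min\{1,\ (k\kappa)^2\log(k\kappa)/n\}$$
*is undetectable in the Gaussian class defined by (a) and (b).*

*Proof. Step 1: the construction.* Let $m$ be the power of two with $d^{9/4}\le m<2d^{9/4}$, and put $L=\ell m$ and $h=m/2$. Variables 1 and 2 are the roots of two *large trees*, each with $L$ leaves.

Their branching number is the largest power of two not exceeding $k-1$, except at the root, where a smaller power of two may be needed. This number is at least $\sqrt k$, and $L\le(k\ell)^4$. Hence $t\le9+8\log\ell$, as required. In each large tree, form $d$ disjoint groups of $g=\lfloor L/d\rfloor\ge L/(2d)$ consecutive leaves.

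Add $h$ blocks, each containing $q=\lfloor p/(2L)\rfloor$ small trees. At most $4L+p/2\le p$ variables have now been used. The rest are independent standard normal variables. Let $\Sigma_0$ be the resulting block diagonal covariance, for which $\varrho=0$.

The alternative is drawn sequentially for $i=1,\dots,h$. Choose one small tree uniformly from block $i$. Independently, in each of the $2d$ groups, choose a leaf uniformly among those chosen fewer than $k-1$ times so far. At least $g/2$ leaves are available, because $h/(k-1)=L/(4d)\le g/2$. Call the set of chosen leaves $N_i$.

Join these leaves, in a fixed order, to the $2d$ ports of the chosen small tree. Give each new edge the covariance $-\varepsilon$, where
$$\varepsilon^2=c_1\min\{\log d/n,\ d^{-2}\}$$
and $c_1$ is a small constant. All degrees remain at most $k$.

*Step 2: eigenvalues and separation.* Write $\Omega=\Sigma_0^{-1}$. Let $H$ be its restriction to the $2L$ leaves of the large trees, and $H_0$ its restriction to the leaves of one small tree. Let $K_i$ be the $2L\times\ell$ matrix with entry $\varepsilon$ on each edge added at step $i$, so that $K_i\mathbf 1=\varepsilon\mathbf 1_{N_i}$. Entrywise,

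$$\varepsilon^2\sum_i\mathbf 1_{N_i}\mathbf 1_{N_i}^\top\ \le\ T:=\sum_iK_iH_0K_i^\top\ \le\ 13\varepsilon^2\sum_i\mathbf 1_{N_i}\mathbf 1_{N_i}^\top.$$

The symmetric matrices $T$ and $H$ have row sums at most $26\varepsilon^2(k-1)d$ and $C\ell$, respectively. For small $c_1$ it follows that

$$\text{all row and column sums of }HT\text{ are at most }C\varepsilon^2d^2\le1/4. \tag{7.3}$$

The non-zero eigenvalues of $HT$ are the squared canonical correlations between the large trees and the small ones. These correlations are thus at most $1/2$, which gives (7.2).

Consequently $\Theta=\sum_{s\ge0}\{\Omega(\Sigma_0-\Sigma)\}^s\Omega$, and every term has non-negative entries. Keep only the term $s=2$ and use Lemma 1:

$$\Theta_{12}\ge h\varepsilon^2d^2\,\frac\ell L\sqrt{\Omega_{11}\Omega_{22}}=\tfrac12\varepsilon^2d^2\sqrt{\Omega_{11}\Omega_{22}}.$$

By (7.2), $\Theta_{aa}\le2\Omega_{aa}$. Every alternative therefore has $|\varrho|\ge\varepsilon^2d^2/4$, which is of the stated order.

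*Step 3: reduction to one block.* Let $\mathcal D_i$ be the data from block $i$, let $\mathcal D_0$ be all other data, and let $\vartheta_i$ be the choices made at step $i$. Write $P_0$ for the null law and $P_1$ for the mixture. They agree on $\mathcal D_0$, and the blocks are independent under $P_0$. The chain rule, convexity and the inequality $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_1\|P_0)\le\sum_{i=1}^h\mathrm E_1\,\chi^2\big\{P_1(\mathcal D_i\mid\mathcal D_{<i},\vartheta_{<i})\,\big\|\,P_0(\mathcal D_i)\big\}. \tag{7.4}$$

Fix $\vartheta_{<i}$. The law of $\mathcal D_{<i}$ does not depend on later choices, so $\vartheta_i$ is conditionally independent of $\mathcal D_{<i}$. Expand the $i$-th term using two independent draws of $\vartheta_i$. If they select different small trees, the product of the two likelihood ratios has expectation 1.

With probability $1/q$ they select the same tree. Denote their leaf sets by $N,N'$ and their edge matrices by $K,K'$. By (7.1), the expectation is then
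$$\det(I-H_0K^\top H'K')^{-n}.$$
Here $H'$ is the inverse covariance of the variables in $\mathcal D_{<i}$, restricted to the leaves of the large trees. The Schur complement formula gives $H'=\sum_{s\ge0}(HT')^sH$, where $T'$ consists of the first $i-1$ terms of $T$.

*Step 4: bounding the determinant.* Put $w=H'\mathbf 1_{N'}\ge0$. By (7.3), Lemma 1 and $g\ge\ell/2$,

$$\max_aw_a\le C_2,\qquad\sum_aw_a\le Cd\ell.$$

The non-negative matrix $H_0K^\top H'K'$ is bounded entrywise by $13\,\mathbf 1\mathbf 1^\top K^\top H'K'$. The latter has rank at most one, and its trace is
$$x=13\varepsilon^2\sum_{a\in N}w_a\le26C_2d\varepsilon^2\le1/2.$$
The expansion $-\log\det(I-A)=\sum_{s\geq1}\mathrm{tr}(A^s)/s$ now gives
$$\det(I-H_0K^\top H'K')^{-n}\le(1-x)^{-n}\le e^{2nx}.$$

The elements of $N$ are chosen independently across groups, and each leaf has probability at most $2/g$. Choose $c_1$ so that $26C_2c_1\le1/4$. By convexity, $e^{26n\varepsilon^2w_a}-1\le d^{1/4}w_a/C_2$. Therefore

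$$\mathrm E(e^{2nx}\mid N')\le\exp\Big\{\frac2g\sum_a\big(e^{26n\varepsilon^2w_a}-1\big)\Big\}\le\exp\big(Cd^{9/4}/m\big)\le C.$$

Each term of (7.4) is thus at most $C/q$, and

$$\mathrm{KL}(P_1\|P_0)\le Ch/q\le C\ell m^2/p\le C(k\kappa)^{-1/2}.$$

For large $\kappa_0$, Pinsker's inequality completes the proof. □

**Corollary 2.** *Fix $A$, and let $k\ge3$, $\kappa\ge\kappa_0$ and $\max\{n,(k\kappa)^6\}\le p\le n^A$. Over the Gaussian class defined by (a) and (b),*
$$\inf_{\hat\varrho}\sup_\Sigma\mathrm E|\hat\varrho-\varrho|\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{(k\kappa)^2\log p}n\Big\},$$
*with constants depending only on $A$.*

*Proof.* The upper bound is Proposition 1. For the term $n^{-1/2}$, compare independent variables with a model having one correlation of size $c/\sqrt n$. The divergence between them is $-(n/2)\log(1-c^2/n)$, which is small for small $c$.

If $k\kappa\le n^{1/8}$, the term $n^{-1/2}$ dominates up to a constant. Otherwise $\log(k\kappa)\ge\log p/(8A)$, and Theorem 3 supplies the second term. □

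### 7.3. Known pattern

**Theorem 4.** *Let $k\ge3$, $\kappa\ge\kappa_0$ and $p\ge k\kappa$. There is a graph $G$ of maximal degree at most $k$ such that, for every $n$, the separation $c\min\{1,\sqrt{k\kappa}/n\}$ is undetectable among Gaussian laws with pattern $G$ that satisfy (b).*

*Proof.* Take two small trees with roots 1 and 2, and let $\Omega$ be the inverse of their joint block diagonal covariance. Add $2d$ mutually uncorrelated variables of unit variance. The graph $G$ joins the $b$-th of them to the $b$-th port of each tree. This uses at most $(k+3)\ell\le p$ variables, and the others are isolated.

Under the null, the new edges have covariance zero. Under the alternative, both edges at the $b$-th variable have covariance $-\varepsilon\xi_b$, where the $\xi_b$ are independent uniform signs and
$$\varepsilon^2=c_1\min\{1/(n\sqrt d),\ 1/d\}.$$

Write the cross-covariance as $-\varepsilon K\,\mathrm{diag}(\xi)$, with $K$ a zero-one matrix. The entries of $\Xi=K^\top\Omega K$ lie in $[2,26]$. The squared canonical correlations are at most $52d\varepsilon^2\le1/4$, so (7.2) holds.

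On the two trees, $\Theta$ equals $\sum_{s\ge0}(\varepsilon^2\Omega KK^\top)^s\Omega$, whatever the signs. The term $s=1$ gives $\Theta_{12}\ge2d\varepsilon^2\sqrt{\Omega_{11}\Omega_{22}}$. Hence $|\varrho|\ge d\varepsilon^2$.

Products of independent uniform signs are again uniform, so (7.1) gives
$$1+\chi^2=\mathrm E\det\{I-\varepsilon^2\Xi\,\mathrm{diag}(\xi)\}^{-n}.$$
By the trace expansion, the integrand is an absolutely convergent power series in $\xi$. Its coefficients are polynomials in the entries of $\Xi$ with non-negative coefficients. Every monomial in $\xi$ has expectation 0 or 1. Replacing all entries of $\Xi$ by 26 can therefore only increase the expectation, and

$$1+\chi^2\le\mathrm E\Big(1-26\varepsilon^2\sum_b\xi_b\Big)^{-n}\le\mathrm E\exp\Big(\frac{52c_1}{\sqrt d}\Big|\sum_b\xi_b\Big|\Big).$$

By Hoeffding's inequality this is at most $5/4$ for small $c_1$. The total variation distance is then at most $1/4$. □

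If $n\to\infty$ and $k\kappa/n\to\infty$, this separation is of larger order than $n^{-1/2}$. The sample size condition of Theorem 2 is thus optimal, in the worst case over patterns, up to the factor $\log p$.

### 7.4. No eigenvalue condition

**Proposition 4.** *Let $p\ge2n+2$. There is a graph $G$ of maximal degree at most three with the following property. Over the non-singular Gaussian laws with pattern $G$, the worst-case power of any test of $\varrho=0$ against any fixed value $\varrho\in(-1,1)$ does not exceed its level.*

*Proof.* Let $Z_1,\dots,Z_n,\eta_1,\dots,\eta_n,\xi,\xi'$ be independent standard normal variables, and put $\eta_{n+1}=0$. For $w\in\mathbb R^n$ and $\tau>0$, one observation consists of $Z_1,\dots,Z_n$ and

$$X_1=\xi/\tau-\tau\eta_1,\qquad X_2=\varrho\xi+\sqrt{1-\varrho^2}\,\xi',\qquad U_a=w_aZ_a+\tau(\eta_a-\eta_{a+1}),\quad a\le n.$$

Any further coordinates are independent noise. The pattern is the path $X_2,X_1,U_1,\dots,U_n$, with $Z_a$ attached to $U_a$. Since $(Z,U)$ determines $\eta$ and is independent of $(\xi,\xi')$, the partial correlation of $X_1$ and $X_2$ is $\varrho$.

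Draw $w\sim N(0,I)$ once for the whole sample. An invertible transformation, depending on neither $w$ nor $\varrho$, turns each observation into

$$\big(Z,\ X_2,\ U/\tau,\ w^\top Z+\xi/\tau\big),$$

the last entry being $X_1+\sum_aU_a$.

Let $\tau\to\infty$. Given everything except the $\eta$'s, the vectors $U/\tau$ are Gaussian with a fixed non-singular covariance and means tending to zero. They may thus be replaced by independent centred vectors, at a vanishing cost in total variation.

Next let $\mathcal Z$ be the $n\times n$ sample matrix of $Z$, which is almost surely invertible. Given the sampled $Z,\xi,\xi'$, the last entries form a Gaussian vector with covariance $\mathcal Z\mathcal Z^\top$ and mean tending to zero. By dominated convergence, the mixture converges in total variation to a law that does not depend on $\varrho$. The average rejection probabilities under the null and the alternative therefore differ by $o(1)$. □

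## 8. Discussion

For inference on the inverse of a sparse covariance matrix, a large condition number acts like a large degree. In the range of Corollary 2, thresholding followed by one correction is rate optimal, and the parametric rate is attainable exactly when $(k\kappa)^4\log^2p=O(n)$. The loss comes from covariances too weak to be located. When the pattern is known, weighted projections reduce the requirement to $n\ge Ck\kappa\log p$. They also yield principal projections and tests of variable importance for SDR.

Our lower bounds place no sparsity restriction on the regression direction, so they do not conflict with results for a sparse $B$. We have not determined the minimax rate when $p<(k\kappa)^6$, or its exact logarithmic factor when $p$ grows faster than every power of $n$. A factor $\log p$ also separates Theorems 2 and 4. Finally, the constants have not been optimised, and the finite sample behaviour of the algorithm remains to be studied.
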